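# Bounded optimal stopping times for hidden Markov chains with Dirichlet-type priors and positive running costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A finite Markov chain is observed through finitely many signals, and its transition and emission probabilities are unknown. It has to be stopped at minimal expected total cost, with running and terminal costs determined by the current signal. We prove that, for strictly positive running costs and a prior of Dirichlet type, every optimal rule stops by a deterministic time. For a fixed model and prior, this time is polynomially bounded in the ratio of the costs. For Dirichlet priors and rational data, the infinite-horizon problem can therefore be solved exactly, although it is undecidable when the probabilities are known. If the states are observable, any prior with full support gives a bounded stopping time. For Dirichlet priors with positive parameters, we also find the exact order of the bound in that case.

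**Keywords:** optimal stopping, hidden Markov model, unknown transition matrix, Bayesian method, dynamic programming, truncation

## 1. Introduction

This article studies the optimal stopping of a finite Markov chain whose law is unknown and whose states may be hidden. At each step, the decision maker sees a signal and either pays a terminal cost or pays a running cost and waits. There is no discounting and no deadline. The question is whether the optimal rule can be described in finite terms.

The reduction of such problems to dynamic programming on posterior distributions is classical: see Martin (1967), Rieder (1975), van Hee (1978). The resulting state space is infinite, and the general algorithms are approximate. Ross et al. (2011) approximate discounted, partially observed models with Dirichlet priors by finite ones. Approximation schemes for stopping with a prescribed horizon are given in Chen and Goldberg (2018) and AmaniHamedani et al. (2026). Exact infinite-horizon questions under partial observation are in general undecidable, even for known probabilities (Madani, Hanks and Condon, 2003).

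The undiscounted stopping model with observable states and an unknown transition matrix was formulated by Horiguchi and Piunovskiy (2013). They solved it when only one holding probability matters. If the prior allows this probability to be arbitrarily close to one, their rule stops after a fixed number of failures. Bounded optimal rules are also known for independent observations: see Ray (1965) on sequential decisions and Rothschild (1974) on search with an unknown price distribution.

We show that such truncation occurs for any finite number of states, observable or not. The running cost must be strictly positive, and the costs must depend on the signal only. For hidden states, the prior must satisfy two polynomial bounds (Assumption 2), which hold for all Dirichlet priors with positive parameters. Value iteration then terminates, and for Dirichlet priors with rational data it gives an exact algorithm (Theorem 1). For observable states, full support of the prior suffices. If that prior is Dirichlet with positive parameters and every initial state is possible, the maximal duration has exact order $c^{-(m-1)}$ as the running cost $c$ tends to zero, where $m$ is the number of distinct terminal costs (Theorem 2).

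Section 2 states the problem, and Section 3 derives two basic inequalities. Sections 4 and 5 treat hidden and observable states. Section 6 contains examples.

We know of no earlier truncation theorem for hidden chains with unknown probabilities. The difficulty is that the bound must hold along every sequence of signals. Along an arbitrary sequence, the posterior need not converge and the filter need not forget its initial state. A different parameter could thus justify waiting at each moment. Lemma 3 shows that this cannot happen too often, because it would require more hidden states than the chain has.

## 2. Problem statement

Let $S=\{1,\dots,M\}$ be the state space and $Y$ a finite set of signals. A given set $\mathcal E\subset S\times Y$ lists the signals that each state can emit, at least one per state. The unknown parameter is $\eta=(Q,B)$. Here $Q$ is an arbitrary stochastic matrix on $S$, and $B$ is a stochastic matrix from $S$ to $Y$ vanishing outside $\mathcal E$. The set of all parameters is $\Xi$. The $d=M^2+|\mathcal E|$ numbers $Q_{ij}$ and $B_{iy}$, $(i,y)\in\mathcal E$, are the *coordinates* of $\eta$.

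The initial distribution $\nu$ is known. Under $\eta$, a history $h=(y_0,\dots,y_t)$ has probability

$$P^\eta(h)=\sum_{x_0,\dots,x_t\in S}\nu(x_0)B_{x_0y_0}\prod_{u=1}^tQ_{x_{u-1}x_u}B_{x_uy_u}.\tag{1}$$

We put $P^*(h)=\max_{\eta\in\Xi}P^\eta(h)$. The symbols $P$ and $E$ refer to the process in which $\eta$ is first drawn from a prior $F^0$. Only histories with $P(h)>0$ are considered. The posterior after $h$ has density $P^\eta(h)/P(h)$ with respect to $F^0$.

Given a running cost $c$ and a terminal cost $C$ on $Y$, the problem is

$$E\left[\sum_{t=0}^{\tau-1}c(y_t)+C(y_\tau)\,1\{\tau<\infty\}\right]\longrightarrow\inf_\tau,$$

where $\tau$ runs over all, possibly randomized, stopping times of the signal process.

If $Y=S$ and $\mathcal E$ is the diagonal, the states are observable, and we obtain the model of Horiguchi and Piunovskiy (2013).

## 3. Dynamic programming approach

**Assumption 1** *For all $y\in Y$, $c(y)>0$ and $C(y)\ge0$.*

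This assumption is in force throughout. Let $C_1<\dots<C_m$ be the distinct values of $C$, and put

$$D=C_m-C_1,\qquad L=D/\min_y c(y).$$

The minimal expected future cost after $h=(y_0,\dots,y_t)$ satisfies the Bellman equation

$$V(h)=\min\Big\{c(y_t)+\sum_{y\in Y}P(y|h)V(hy);\ \ C(y_t)\Big\}.\tag{2}$$

Let $V_n$ and $\bar V_n$ be the iterates of the right-hand side, started from $V_0=0$ and $\bar V_0(h)=C(y_t)$. Since the costs are non-negative and there are finitely many actions, $V_n\uparrow V$, and choosing a minimizing action in (2) is optimal (Bertsekas and Shreve, 1978, Chapter 9). The function $\bar V_n\ge V$ is the minimal cost when at most $n$ further steps are allowed.

Call $h$ a *continuation history* if the first expression in (2) does not exceed the second. A sequence $y_0,\dots,y_{N-1}$ is a *continuation path* of length $N$ if all $h_t=(y_0,\dots,y_t)$, $t<N$, are continuation histories. Let $N^*$ be the supremum of the lengths of continuation paths, with $N^*=0$ if there are none. At every other history, stopping is strictly better than waiting. Hence every optimal rule satisfies $\tau\le N^*$ almost surely.

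**Lemma 1** *Let $h$ be a continuation history ending with $y$, and let $T=\{y':C(y')<C(y)\}$. Let $\sigma$ be the number of further steps until a signal from $T$ appears. There is a rule making $\tau\ge1$ further steps such that*

$$E[\tau|h]\le L\,P(\sigma\le\tau|h).\tag{3}$$

*In particular, $T\neq\emptyset$ and $L\ge1$. Moreover, for $H=\lceil2L\rceil$,*

$$P(\sigma\le H|h)\ge1/H.\tag{4}$$

Proof. Make one step and then act optimally. The expected cost is at most $C(y)$, so $\tau$ is finite almost surely. The terminal cost is at least $C(y)-D\,1\{\sigma\le\tau\}$, which gives (3). By Markov's inequality and (3), $P(\tau>H|h)\le\frac12P(\sigma\le\tau|h)$. Therefore

$$P(\sigma\le H|h)\ge\tfrac12P(\sigma\le\tau|h)\ge\frac1{2L}\ge\frac1H.\qquad\square$$

If $L<1$, then $N^*=0$. From now on, $L\ge1$ and

$$H=\lceil2L\rceil\ge2,\qquad\delta=\frac1{2H},\qquad\kappa=\frac1{2MH}.$$

For a continuation path of length $N$, let $n_r$ be the number of times $t<N$ with $C(y_t)\le C_r$. Then $n_m=N$, and $n_1=0$ by Lemma 1. Our upper bounds will follow by estimating $n_{r+1}$ in terms of $n_r$.

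Fix $T\subset Y$ and let $\sigma=\min\{t\ge1:y_t\in T\}$. For $\eta\in\Xi$, put

$$g_i=g_i^\eta=P^\eta(\sigma\le H|x_0=i),\qquad\hat Q_{ij}=Q_{ij}+\kappa g_i.$$

Let $\hat P^\eta(h)$ be expression (1) with $\hat Q$ in place of $Q$. The rows of $\hat Q$ may sum to more than one. The next lemma recovers the extra mass from the paths leading to $T$, by a variant of Doob's transform.

**Lemma 2** *If $h$ contains $n_T$ signals from $T$, then $\hat P^\eta(h)\le(2H)^{n_T+1}P^*(h)$ for every $\eta\in\Xi$.*

Proof. Let $v_i=E^\eta[\min\{\sigma,H\}|x_0=i]\in[1,H]$. Conditioning on the first step gives

$$\sum_j\sum_{y\notin T}Q_{ij}B_{jy}v_j=v_i-g_i,\qquad\sum_j\sum_{y\in T}Q_{ij}B_{jy}\le g_i.$$

Put $\omega_{jy}=v_j$ for $y\notin T$ and $\omega_{jy}=1/2$ for $y\in T$. Let $\mu_j=\sum_yB_{jy}\omega_{jy}\in[1/2,H]$, and define

$$B'_{jy}=B_{jy}\omega_{jy}/\mu_j,\qquad Q'_{ij}=\hat Q_{ij}\mu_j/v_i.$$

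The matrix $B'$ is stochastic and vanishes outside $\mathcal E$. The matrix $Q'$ is substochastic, because

$$\sum_j\hat Q_{ij}\mu_j\le v_i-g_i+g_i/2+\kappa g_iMH=v_i.$$

Since $Q'$ is dominated by a stochastic matrix, expression (1) for $(Q',B')$ is at most $P^*(h)$. Each of its terms equals the corresponding term of $\hat P^\eta(h)$ multiplied by

$$\frac{\omega_{x_ty_t}}{\mu_{x_0}}\prod_{u=0}^{t-1}\frac{\omega_{x_uy_u}}{v_{x_u}}\ge(2H)^{-n_T-1}.\qquad\square$$

## 4. Hidden states

Fix $T\subset Y$, a history $y_0,\dots,y_{N-1}$, an integer $\ell\ge1$ and a number $\Gamma\ge1$. Call a time $t<N$ *hopeful* if there is a parameter $\eta_t\in\Xi$ such that

(i) all coordinates of $\eta_t$ are at least $e^{-\ell}$;

(ii) $E^{\eta_t}[g^{\eta_t}_{x_t}|h_t]\ge\delta$;

(iii) $\hat P^{\eta_t}(h_t)\le e^\Gamma P^{\eta_t}(h_t)$.

No relation between the parameters at different times is assumed.

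**Lemma 3** *Let $p=(d+2)^M$. The number of hopeful times is at most*

$$K_1(H\ell)^{d+3}\,N\,(\Gamma/N)^{1/p},$$

*where $K_1$ depends only on $M$ and $d$.*

Proof. We may assume that $\Gamma\le N$. Fix one $\eta_t$ for each hopeful $t$. All parameters below satisfy (i).

*Step 1. Notation and scales.* Let $S_s=\{i:(i,y_s)\in\mathcal E\}$. Let $R[s,s+1]$ be the matrix with entries $Q_{ij}B_{jy_{s+1}}$, $i\in S_s$, $j\in S_{s+1}$. Put

$$R[s,u]=R[s,s+1]\cdots R[u-1,u],$$

with $R[s,s]$ the identity. Define $\hat R[s,u]\ge R[s,u]$ in the same way from $\hat Q$. Let

$$G^\eta(s,u)=\log\min_{i,j}\frac{\hat R[s,u]_{ij}}{R[s,u]_{ij}}\quad(s<u),\qquad
\psi^\eta(s,i;u)=\frac{\sum_jR[s,u]_{ij}\,g_j}{\sum_jR[s,u]_{ij}}\quad(s\le u).$$

Thus $\psi^\eta(s,i;u)\in[0,1]$ is the expectation of $g_{x_u}$ given $\eta$, the state $x_s=i$ and the signals up to time $u$.

Take an integer $z\ge1$ and define

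$$k_0=1,\qquad k_a=2z\,k_{a-1}^{\,d+2}\quad(1\le a\le M),\qquad k=k_M.$$

Then $k^{d+1}=(2z)^{p-1}$. Divide $[-\ell,0]$ into intervals of length $1/(2Hk_a)$. Applied to the logarithm of each coordinate, this divides the parameters into at most $(2H\ell k_a)^d$ *cells of level $a$*. Each level refines the previous one.

Within a cell of level $a$, a coordinate varies by a factor of at most $e^{1/(2Hk_a)}$. The function $g_i$ is a polynomial in the coordinates with non-negative coefficients and degree at most $2H$. So $g_i$ and $\hat Q_{ij}$ vary by a factor of at most $e^{1/k_a}$. If $u-s\le k_a$, the entries of $R[s,u]$ and $\hat R[s,u]$ then vary by factors of at most $e^{1/2}$ and $e^{5/4}$, respectively. Hence, for $\eta,\eta'$ in one cell of level $a$ and $u-s\le k_a$,

$$G^{\eta'}(s,u)\ge G^\eta(s,u)-2,\qquad\psi^{\eta'}(s,i;u)\ge e^{-2}\psi^\eta(s,i;u).\tag{5}$$

A hopeful time $t\ge k$ is called *rich* if $G^{\eta_t}(t-k,t)\ge3$, and *poor* otherwise.

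*Step 2. The number of rich times.* Suppose that $n$ rich times have the same residue modulo $k$ and that their parameters lie in one cell of level $M$. Let $t^*$ be the last of them. By (5), $G^{\eta_{t^*}}(t-k,t)\ge1$ for each of these times $t$. The intervals $(t-k,t]$ are disjoint, so $\hat P^{\eta_{t^*}}(h_{t^*})\ge e^nP^{\eta_{t^*}}(h_{t^*})$. Condition (iii) gives $n\le\Gamma$. Thus the number of rich times is at most

$$k(2H\ell k)^d\,\Gamma.\tag{6}$$

*Step 3. Witnesses for poor times.* Let $t$ be poor and $1\le n\le k$. For $s\le t-n$, call $i\in S_s$ an *$n$-witness for $(s,t)$* if

$$\psi^{\eta_t}(s,i;t)\ge\delta/2\qquad\text{and}\qquad\psi^{\eta_t}(s,i;u)<\delta/16\ \text{ for all }s\le u<s+n.$$

Put $X=5000MH^3\ell$. We claim that an $n$-witness exists for all but at most $Xn$ of the times $s\in[t-k,t]$.

In this step the parameter is $\eta_t$, and $E_t$ denotes the expectation under $\eta_t$ given $h_t$. Put $\psi_n(s,i)=\max_{s\le u<s+n}\psi(s,i;u)$.

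Consider the ratios $\hat R[t-k,t]_{ij}/R[t-k,t]_{ij}$. The last emission factor cancels in them. A change of $i$ and $j$ affects only the first and the last transition factor of each path. Since $Q_{ij}\in[e^{-\ell},1]$ and $\hat Q_{ij}\in[e^{-\ell},2]$, any two ratios differ by a factor of at most $4e^{4\ell}$. The smallest is less than $e^3$, so

$$\hat R[t-k,t]\le e^{9\ell}R[t-k,t].\tag{7}$$

Next, for $s\le u<s+n$,

$$\begin{aligned}
\hat R[s,u+1]_{ij}&\ge\sum_{j'}R[s,u]_{ij'}(Q_{j'j}+\kappa g_{j'})B_{jy_{u+1}}\\
&=R[s,u+1]_{ij}+\kappa\psi(s,i;u)\sum_{j'}R[s,u]_{ij'}B_{jy_{u+1}}\\
&\ge(1+\kappa\psi(s,i;u))R[s,u+1]_{ij},
\end{aligned}$$

because $Q_{j'j}\le1$. Multiply on the right by $\hat R[u+1,s+n]\ge R[u+1,s+n]$ and maximize over $u$:

$$\hat R[s,s+n]_{ij}\ge(1+\kappa\psi_n(s,i))R[s,s+n]_{ij}.\tag{8}$$

Let $I$ consist of the times in $[t-k,t-n]$ with a given residue modulo $n$. Let $f$ be the row vector with $f_i=P^{\eta_t}(h_{t-k},\,x_{t-k}=i)$, and let $\mathbf1$ be the column of ones. Use (8) on the intervals $[s,s+n]$, $s\in I$, and $\hat R\ge R$ elsewhere. Together with (7), this gives

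$$e^{9\ell}\ge\frac{f\hat R[t-k,t]\mathbf1}{fR[t-k,t]\mathbf1}\ge E_t\prod_{s\in I}(1+\kappa\psi_n(s,x_s)).$$

Apply Jensen's inequality and the bound $\log(1+x)\ge x/2$ on $[0,1]$, and sum over the $n$ residues:

$$\sum_{s=t-k}^{t-n}E_t\psi_n(s,x_s)\le18\ell n/\kappa=36MH\ell n.$$

Consequently, all but at most $4608MH^3\ell n+n\le Xn$ of the times $s\in[t-k,t]$ satisfy $s\le t-n$ and $E_t\psi_n(s,x_s)<\delta^2/32$. For such $s$, the event $\psi_n(s,x_s)\ge\delta/16$ has conditional probability less than $\delta/2$.

On the other hand, the Markov property and (ii) give $E_t\psi(s,x_s;t)=E_tg_{x_t}\ge\delta$. So the event $\psi(s,x_s;t)\ge\delta/2$ has conditional probability at least $\delta/2$. Some value of $x_s$ lies in the second event and not in the first, which proves the claim.

*Step 4. Witnesses at different scales are different states.* A *ladder of order $a$* is a sequence of poor times $t_0<t_1<\dots<t_a$ such that, for $1\le r\le a$,

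- $t_r-t_0<k_r$;
- $\eta_{t_{r-1}}$ and $\eta_{t_r}$ lie in one cell of level $r-1$;
- there is a $k_{r-1}$-witness $i_r$ for $(t_0,t_r)$.

By (ii), there is also a state $i_0\in S_{t_0}$ with $\psi^{\eta_{t_0}}(t_0,i_0;t_0)\ge\delta$.

Let $0\le r<r'\le a$. Since the cells are nested, $\eta_{t_r}$ and $\eta_{t_{r'}}$ lie in one cell of level $r$. By (5),

$$\psi^{\eta_{t_{r'}}}(t_0,i_r;t_r)\ge e^{-2}\delta/2>\delta/16.$$

But $t_r<t_0+k_{r'-1}$, so the definition of a witness gives $\psi^{\eta_{t_{r'}}}(t_0,i_{r'};t_r)<\delta/16$. Hence $i_r\ne i_{r'}$. There are only $M$ states, so no ladder of order $M$ exists.

*Step 5. The number of poor times.* Let $Z_a$ be the set of last elements of ladders of order $a$. Then $Z_0$ is the set of poor times and $Z_M=\emptyset$, so

$$|Z_0|\le\sum_{a=1}^M|Z_{a-1}\setminus Z_a|.$$

Divide the time axis into blocks of $k_a/2$ consecutive integers. Group the elements of $Z_{a-1}$ by their block and by the cell of level $a-1$ containing their parameter.

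Suppose that $t$ is preceded in its group by more than $Xk_{a-1}^2$ elements. For each such element $t'$, choose a ladder of order $a-1$ ending at $t'$. Its first element $s$ lies in $(t'-k_{a-1},t']$. Thus more than $Xk_{a-1}$ different values of $s$ occur, and they all satisfy $0<t-s<k_a/2+k_{a-1}\le k_a$. By Step 3, one of these pairs $(s,t)$ has a $k_{a-1}$-witness. Appending $t$ to the corresponding ladder shows that $t\in Z_a$. Therefore

$$|Z_{a-1}\setminus Z_a|\le(Xk_{a-1}^2+1)(2H\ell k_{a-1})^d\Big(\frac{2N}{k_a}+1\Big)\le2X(2H\ell)^d\Big(\frac Nz+k\Big).$$

Adding (6) and the times $t<k$, we see that the number of hopeful times is at most

$$(2MX+2)(2H\ell)^d\Big(\frac Nz+(2z)^{p-1}\Gamma\Big).$$

It remains to take $z=\lceil(N/\Gamma)^{1/p}\rceil$. $\square$

We say that a prior is *of Dirichlet type* if it satisfies the following condition.

**Assumption 2** *There is $b\ge1$ such that, for all $\varepsilon\in(0,1/2]$ and $\eta^*\in\Xi$,*

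$$F^0\{\eta\ge(1-\varepsilon)\eta^*\text{ in every coordinate}\}\ge\varepsilon^b,\qquad F^0\{\text{some coordinate is less than }\varepsilon^b\}\le\varepsilon.$$

This holds if the rows of $Q$ and $B$ are independent Dirichlet vectors with a positive parameter for every coordinate. Indeed, the first set contains $(1-\varepsilon)\eta^*+\varepsilon\Xi_0$, where $\Xi_0$ is a fixed closed ball in the relative interior of $\Xi$. Both the volume of this subset and the density on it are bounded below by powers of $\varepsilon$. The second inequality holds because each coordinate is beta-distributed or equal to one. Assumption 2 also holds for finite mixtures of these priors, and for all densities bounded away from zero and infinity.

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(a) Every optimal rule satisfies, almost surely,*

$$\tau\le N^*\le K(1+L)^q,\qquad q=4(d+4)(d+2)^{M(m-1)},$$

*where $K$ depends only on $M$, $d$, $m$ and $b$.*

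*(b) For all sufficiently large $n$, $V_n(y_0)=V(y_0)=\bar V_n(y_0)$ for every initial signal $y_0$.*

*(c) There is an algorithm which takes rational $\nu$, $c$, $C$ and an independent Dirichlet prior with positive rational parameters, and returns an optimal rule and the exact optimal cost. This cost is rational.*

Proof. (a) Consider a continuation path of length $N$. We may assume that $N\ge H$. The constant $K$ may change from line to line.

Expression (1) for $h_t$ is a polynomial in the coordinates with non-negative coefficients and degree less than $2N$. Apply Assumption 2 with $\varepsilon=1/N$ to a maximizer $\eta^*$. Since $(1-1/N)^{2N}\ge1/16$, we obtain

$$P(h_t)\ge\frac{P^*(h_t)}{16N^b}.$$

(This comparison of a mixture with the maximal likelihood is standard in universal coding.) So the posterior density is at most $16N^bP^\eta(h_t)/P^*(h_t)\le16N^b$.

Put $\varepsilon_1=1/(64HN^b)$. Each of the two sets

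$$\{P^\eta(h_t)<\varepsilon_1P^*(h_t)\},\qquad\{\text{some coordinate is less than }\varepsilon_1^b\}\tag{9}$$

has posterior probability at most $16N^b\varepsilon_1=1/(4H)$.

Fix $r<m$ and $T=\{y:C(y)\le C_r\}$. Let $t<N$ be a time with $C(y_t)=C_{r+1}$. By (4), the posterior mean of $E^\eta[g^\eta_{x_t}|h_t]\in[0,1]$ is at least $1/H$. Hence some $\eta_t$ outside the sets (9) satisfies (ii). By Lemma 2, $t$ is then hopeful, with

$$\ell=\lceil b\log(1/\varepsilon_1)\rceil\le K\log N,\qquad\Gamma=\log(1/\varepsilon_1)+(n_r+1)\log(2H)\le K(n_r+1)\log N.$$

Put $u_r=(n_r+1)/N\le2$. Lemma 3 bounds $n_{r+1}-n_r$ and gives

$$u_{r+1}\le Wu_r^{1/p},\qquad W=K(H\log N)^{d+4}\ge1.$$

Since $u_1=1/N$ and $u_m>1$, iteration yields $1\le W^2N^{-1/p^{m-1}}$. Thus $N\le K(H\log N)^{q/2}$. Finally, $(\log N)^{q/2}\le K\sqrt N$, so $N\le KH^q$.

(b) Consider the histories all of whose proper initial segments are continuation histories. By (a), they form a finite forest. At a leaf, the first expression in (2) is strictly larger than the second. Since $V_n\uparrow V$, we have $V_n=C=V$ there for large $n$. Also $V\le\bar V_n\le C=V$ at a leaf. Backward induction through the forest proves the assertion.

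(c) Each $P(h)$ is a finite rational combination of Dirichlet moments, so it is rational and computable. Compute $V_n(y_0)$ and $\bar V_n(y_0)$ for $n=1,2,\dots$ until they agree for all $y_0$. By (b), this happens. Their common value is $V(y_0)$, and the finite-horizon rule attaining $\bar V_n$ is optimal. $\square$

**Remark 1** *The bound in (a) concerns every signal sequence with $P(h)>0$, however atypical it is for the model. The exponent $q$ is very large, and we do not claim that it is sharp. The algorithm in (c) does not use it. Assumption 2 excludes known zeros in $Q$. We do not know whether full support of the prior is enough when the states are hidden.*

## 5. Observable states

In this section, $Y=S$ and $y_t=x_t$. Known zeros in $Q$ are now allowed.

A Dirichlet prior has independent rows with parameters $\alpha_{ij}\ge0$ and positive row sums, where $\alpha_{ij}=0$ means that $Q_{ij}=0$. Put $A=\sum_{i,j}\alpha_{ij}$. The posterior is Dirichlet with weights $w_{ij}$, equal to $\alpha_{ij}$ plus the number of observed transitions $i\to j$. We write $w_i=\sum_jw_{ij}$.

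The next lemma adapts the path reversal for Dirichlet environments due to Sabot (2011) and Sabot and Tournier (2011).

**Lemma 4** *Let the prior be Dirichlet. Suppose that $h$ ends at $i\notin T$ and contains $n_T$ visits to $T$. Given $h$, the probability of reaching $T$ before returning to $i$ is at most $(n_T+A)/w_i$.*

Proof. Let $U=S\setminus(T\cup\{i\})$. To each row $j\in U$, add a new absorbing outcome $\partial$ with weight $\sum_k\alpha_{kj}$. The remaining entries of that row, after normalization, have their original Dirichlet law. The new chain is thus the old one with killing, and it suffices to bound its probability $\bar p$ of reaching $T\cup\{\partial\}$ before returning to $i$.

Merge $T$ into $\partial$, adding the weights. The total weight $w_\partial$ of the edges from $U\cup\{i\}$ to $\partial$ is at most $n_T+A$. We may assume that $w_\partial>0$, since otherwise $\bar p=0$.

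Every entry of $h$ into $j\in U$ is followed by a departure. Therefore the new outgoing weight $w_j^+$ of $j$ is at least its incoming weight $w_j^-=\sum_{k\in S}w_{kj}$.

Consider a path from $i$ to $\partial$ with all intermediate states in $U$. Suppose that it uses each edge $e$ exactly $l_e$ times and visits each $j\in U$ exactly $l_j$ times. With $(w)_l=w(w+1)\cdots(w+l-1)$, its probability, if positive, is

$$\frac1{w_i}\,\frac{\prod_e(w_e)_{l_e}}{\prod_{j\in U}(w_j^+)_{l_j}}\le\frac{w_\partial}{w_i}\left[\frac1{w_\partial}\,\frac{\prod_e(w_e)_{l_e}}{\prod_{j\in U}(w_j^-)_{l_j}}\right].$$

The bracket is the probability of the reversed path for the Dirichlet chain with all edges reversed, started at $\partial$. The reversed paths end at their first visit to $i$, so they are disjoint events. Summation gives $\bar p\le w_\partial/w_i$. $\square$

**Theorem 2** *Let the states be observable and Assumption 1 hold.*

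*(a) Suppose that the support of $F^0$ consists of all stochastic matrices vanishing outside a given set of transitions. Then $N^*<\infty$, and the conclusion of Theorem 1(b) holds.*

*(b) For every Dirichlet prior, $N^*\le(A+1)(1+ML)^{m-1}$.*

*(c) Fix a Dirichlet prior with all $\alpha_{ij}>0$, a strictly positive $\nu$, and costs $c,C$ with $m\ge2$. There is a constant $K$ such that, for the running cost $\lambda c$ and all small $\lambda>0$,*

$$K^{-1}\lambda^{-(m-1)}\le N^*\le K\lambda^{-(m-1)}.$$

Proof. (a) Let $\rho(N)$ be the maximum of $\log(P^*(h)/P(h))$ over histories of length at most $N$. The maximum $P^*(h)$ is attained at a matrix $Q^*$ of empirical frequencies, which can be chosen in the support. For fixed $\varepsilon\in(0,1)$, the set $\{Q\ge(1-\varepsilon)Q^*\}$ contains a ball of the support whose radius does not depend on $Q^*$. By compactness, its prior probability is at least some $\beta(\varepsilon)>0$. Hence

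$$\rho(N)\le-N\log(1-\varepsilon)-\log\beta(\varepsilon),$$

and so $\rho(N)=o(N)$.

Take a continuation path of length $N$ and a visited state $i$ with $C(i)=C_{r+1}$. Let $T=\{j:C(j)\le C_r\}$. Let $h$ be the history up to the last visit to $i$, and let $n$ be the number of earlier visits to $i$.

The set $\{P^Q(h)<\delta P(h)\}$ has posterior probability at most $\delta$. By (4), some $Q$ outside it has $g_i\ge\delta$. For this matrix, $\hat P^Q(h)\ge(1+\kappa\delta)^nP^Q(h)$, and Lemma 2 gives

$$n\log(1+\kappa\delta)\le\rho(N)+(n_r+2)\log(2H).$$

Sum over $i$ and use induction on $r$. This yields $N\le K(\rho(N)+1)$ with $K$ independent of $N$, so $N$ is bounded. The proof of Theorem 1(b) used only the finiteness of $N^*$.

(b) Take $i$, $T$, $h$ and $n$ as in (a), and $\tau$ from Lemma 1. Until $T$ is reached, the number of visits to $T$ does not change and the weight of $i$ does not decrease. By Lemma 4, each excursion from $i$ begun before $\min\{\sigma,\tau\}$ reaches $T$ with conditional probability at most $(n_r+A)/w_i$, where $w_i$ is the weight at $h$. There are at most $\tau$ such excursions, so

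$$P(\sigma\le\tau|h)\le\frac{n_r+A}{w_i}\,E[\tau|h].$$

Comparison with (3) gives $n<w_i\le L(n_r+A)$. Since $L\ge1$, the path visits $i$ at most $L(n_r+A+1)$ times. Therefore

$$n_{r+1}+A+1\le(1+ML)(n_r+A+1),$$

and the assertion follows from $n_1=0$.

(c) The upper bound follows from (b). For the lower bound, number the states so that $C(k)=C_k$ for $k\le m$. Put

$$\gamma=\min_k(C_{k+1}-C_k),\qquad\alpha=\min\{1,\min_{i,j}\alpha_{ij}\},\qquad\bar c=\lambda\max_ic(i),\qquad z=\Big\lfloor\frac{\gamma\alpha}{5(A+2)\bar c}\Big\rfloor,$$

with $\lambda$ small enough that $z\ge1$.

Consider the following path, starting at state 2. In stage $k=2,\dots,m-1$, it makes $z^{k-1}$ round trips $k\to k+1\to k$. It then moves to $k+1$, where the next stage begins. In stage $m$, it makes $z^{m-1}$ transitions $m\to m$. We show that waiting is strictly better than stopping all along this path.

In stage $k$, let $U=\{j:C(j)<C_k\}\cup\{k\}$. The only transitions observed so far from states outside $U$ are $k+1\to k$. Suppose that the chain is outside $U$ after at most one additional transition from such a state. At the $r$-th subsequent step outside $U$, it jumps to $k$ with probability at least $\alpha/(A+r)$. So it avoids $U$ for $J$ further steps with probability at most

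$$\varepsilon_J=\prod_{r=1}^J\Big(1-\frac\alpha{A+r}\Big),$$

which tends to zero as $J\to\infty$. Put $\theta=\bar cJ+D\varepsilon_J$ and $A'=A+A^2/\alpha$. Choose $J$ large, and then $\lambda$ small, so that

$$\theta<\gamma(1-\varepsilon_J),\qquad A'\theta\le\gamma\alpha/2.$$

At state $k+1$, wait until $U$ is reached, but for at most $J$ steps. The expected cost minus $C_{k+1}$ is at most $\theta-\gamma(1-\varepsilon_J)<0$.

At state $k$, wait until the next visit to $U$, but for at most $J+2$ steps. After $n$ round trips, the probability of missing $U$ in both of the first two steps is at most

$$\frac A{w_k}+\frac{A+n}{w_k}\cdot\frac A{\alpha+n}\le\frac{A'}{w_k}.$$

For $k=m$, the first term alone suffices. A first step to $k-1$ saves at least $\gamma$. Moreover, $w_{k,k-1}\ge\alpha z^{k-2}$ and $w_k\le(A+2)z^{k-1}$. Hence the expected cost minus $C_k$ is at most

$$2\bar c+\frac{A'\theta-\gamma w_{k,k-1}}{w_k}\le2\bar c-\frac{\gamma\alpha}{2(A+2)z}<0.$$

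Thus $N^*\ge z^{m-1}$. $\square$

## 6. Examples

(a) In the game of Horiguchi and Piunovskiy (2013), a player in state 0 may give up at cost $C(0)$ or pay $c(0)$ for another attempt. An attempt fails with an unknown probability. Success leads to state 1, where stopping is free, so the running cost there is immaterial.

For a beta prior with parameters $\nu_1,\nu_2$, their solution gives $N^*$ as the first $n\ge0$ with $(\nu_1+\nu_2+n)c(0)>\nu_2C(0)$. This is the linear growth in Theorem 2(b) for $m=2$.

Suppose instead that the support of the prior has right endpoint $q_\infty\in(0,1)$ and that $c(0)\le C(0)(1-q_\infty)$. Their Theorem 1(a) then gives $N^*=\infty$. So the conditions on the prior in our theorems cannot simply be dropped.

(b) The same article considers a production system with normal, warning and failure states. Let all its transition probabilities be unknown, with a Dirichlet prior having positive parameters. Suppose that every initial state is possible, the three terminal costs differ, and each step costs $c$. By Theorem 2(c), the longest optimal run has order $c^{-2}$.

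If the state is seen only through a sensor with unknown error probabilities, and the terminal cost is determined by the reading, Theorem 1 applies. With a Dirichlet prior on these probabilities as well, the optimal rule is still a finite decision tree.

(c) The conclusion of Theorem 1(c) fails when $\eta$ is known. We use a reduction of the kind found in Madani, Hanks and Condon (2003). No algorithm decides whether a given probabilistic automaton with rational matrices accepts some word with probability greater than $1/2$ (Paz, 1971; Gimbert and Oualhadj, 2010).

Let $\Sigma$ be the alphabet of such an automaton and $\pi(w)$ the acceptance probability of a word $w$. The hidden states are pairs $(s,y)$, where $s$ is a state of the automaton and $y\in\Sigma\cup\{\#\}$ is the emitted signal. There are also two observable absorbing states, *win* and *lose*. The chain starts at $(s_0,a_0)$, where $s_0$ is the initial state of the automaton and $a_0$ is a fixed letter.

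From $(s,a)$ with $a\in\Sigma$, the chain moves to *win* with probability $1/2$. Otherwise it draws $y$ uniformly from $\Sigma\cup\{\#\}$ and updates $s$ by the matrix of $y$, leaving $s$ unchanged if $y=\#$. From $(s,\#)$, it moves to *win* if $s$ is accepting and to *lose* otherwise. Let $c\equiv1/2$, $C(\mathit{win})=0$, and $C=1$ for all other signals.

Equation (2) gives

$$1-V(a_0w\#)=\max\{\pi(w)-\tfrac12,\,0\},\qquad1-V(a_0w)=\frac1{2(|\Sigma|+1)}\sum_{y\in\Sigma\cup\{\#\}}\big(1-V(a_0wy)\big).$$

Iterating, we see that $V(a_0)<1$ if and only if $\pi(w)>1/2$ for some $w$. Thus, for known probabilities, no algorithm can decide whether immediate stopping is optimal. Under any Dirichlet prior with positive rational parameters, however concentrated, Theorem 1(c) decides this question.
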